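# How Quickly Can a Probably Better System Configuration Be Found? Tight Bounds for Additive Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system can be tuned by repeatedly replacing its "standard" configuration with one that is probably better. Osogami and Itoko showed that a better configuration can be much cheaper to find than the best one. We determine how much cheaper it is in the worst case, for a system with $d$ parameters, $k$ alternative values per parameter, additive effects, and normal noise of known common variance $\sigma^2$. For an indifference zone $\delta\le\sigma$ and a fixed error probability below $1/4$, the optimal number of samples has order
$$\frac{\sigma^2}{\delta^2}\left(dk+\frac{d^2\ln^2(k+1)}{\ln(dk+1)}\right),$$
whereas finding a nearly best configuration takes order $d^2k\,\sigma^2/\delta^2$. As $d\to\infty$, we also find the exact leading constant of the optimal sample budget when $k=1$, and when $k\to\infty$ with $k=o(d\ln d)$. The lower bounds hold for all adaptive randomized algorithms. An algorithm that gives the same guarantee while simulating only the standard and its neighbors needs as many samples, up to a constant factor, as finding a nearly best configuration.

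**Categories and Subject Descriptors:** I.6.6 [Simulation and Modeling]: Simulation output analysis

**General Terms:** Algorithms, Performance, Theory.

**Keywords:** Simulation, Local search, Ranking and selection, Linear bandits, Lower bounds.

## 1. INTRODUCTION

### Motivation

The performance of a Web server depends on many parameters, such as cache sizes, timeouts and dispatching policies, and evaluating one combination of their values takes a long and noisy simulation. Osogami and Itoko [14] observed that local search does not need the best configuration at each step. Any configuration that is better than the current one will do. They call a configuration a *solution*, the current solution the *standard*, and the others *candidates*, and they require that, with probability at least $1-\alpha$,

- a candidate is selected only if it is better than the standard, and
- the standard is selected only if no candidate beats it by $\delta$ or more.

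Their experiments show that this guarantee can take orders of magnitude fewer samples than selecting the best solution. These savings come from favorable instances, in which some candidates are far better than the standard. We ask how large a saving any algorithm can promise on *every* instance.

If the candidates are unrelated, the answer turns out to be a constant factor. System configurations are related, however, because they share parameter values. We study the simplest model of this relation. Each of $d$ parameters has a default value and $k$ alternatives, and the effects of the values add up. The case $d=1$ is the setting of [14] with a known common variance.

The difficulty is that an improvement of $\delta$ may consist of $d$ improvements of size $\delta/d$, hidden among harmful changes. Finding a nearly best solution then requires getting most parameters right. Finding a better solution requires only some set of changes whose total effect is positive.

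### Related work

Osogami and Itoko [14] give two-stage algorithms for unknown and unequal variances, building on the procedure of Nelson and Goldsman [12] for comparisons with a standard. They prove no lower bound. In the bandit literature, finding any one arm above a known threshold is called 1-identification. Katz-Samuels and Jamieson [8] study it, and Li and Cheung [10] give instance-dependent bounds that match up to polylogarithmic factors. All of these works treat the candidates as unrelated.

The additive model is the linear bandit known as the multi-task bandit, or the hypercube when $k=1$. Write $M=(d\sigma/\delta)^2$. Maiti, Xu and Jamieson [11] show that, at constant confidence, finding a solution within $\delta$ of the best takes $\Omega(Mk)$ and $O(Mk\ln(k+1))$ samples. Their algorithm also finds a better solution, but their lower bound does not apply to that task. Gangrade *et al.* [6] test the feasibility of general linear programs under bandit feedback, with upper and lower bounds that differ by about a factor of the dimension.

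A recent preprint [13] shows that on the hypercube, estimating the optimal *value* is cheaper than identifying a nearly best solution by a factor $\ln d$. We find a saving of the same order at $k=1$, but the tasks differ. A value estimate names no better solution, and a better solution does not reveal the optimal value. We know of no earlier tight bound for finding a better solution in the additive model with growing $d$.

Several of our tools are classical. The algorithms use Hadamard designs [15], median elimination [5], random subsets of several sizes as in [8], and the exponential tilting behind Tweedie's formula [3]. The lower bounds use a product prior and examine one coordinate given the others, as in work on adaptive sensing [1]. They also use Stein's equation for the binomial distribution [4]. For $k=d^\beta$, our constant contains the identification boundary $(1-\sqrt{1-\beta})^2$ of Donoho and Jin [2], which arose for independent, nonadaptive observations of sparse normal means.

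### Summary of contributions

All results assume additive effects, normal noise of known common variance, $\delta\le\sigma$, and a fixed $\alpha<1/4$.

Our main contribution is the optimal worst-case number of samples for the guarantee of [14]. We find its order for all $d$ and $k$. We also find the leading constant of the optimal budget as $d\to\infty$, both for $k=1$ and for $k\to\infty$ with $k=o(d\ln d)$. For example, $d$ on/off options need $(0.0476\ldots+o(1))M/\ln d$ samples, and $d$ parameters with $d$ alternatives each need $(8+o(1))M\ln d$. (See Section 2.)

The lower bounds must allow an algorithm to measure adaptively chosen sums of effects and then select any of exponentially many solutions. We reduce this to the likelihood ratios of single effects, without a union bound over solutions and without losing a constant factor. We also show that an algorithm that changes at most $R$ parameters in each simulation needs $\Omega(Mk/R)$ samples. (See Section 3.)

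The matching algorithm nominates at most two candidates and compares them with the standard. One nominee changes a single parameter, and the other bundles many changes. (See Section 4.)

Finally, we obtain the order of the worst-case saving over selecting a nearly best solution, and draw guidelines for local search. (See Section 5.)

## 2. ADDITIVE SYSTEMS AND THEIR SAMPLE COMPLEXITY

A solution is a vector $x\in\{0,1,\dots,k\}^d$. The standard is $\pi_0=(0,\dots,0)$, and its *neighbors* are the solutions with exactly one nonzero entry. Simulating $x$ yields an independent normal sample with known variance $\sigma^2$ and mean $\mu_0+\theta(x)$, where
$$\theta(x)=\sum_{i=1}^d\theta_{i,x_i},\qquad \theta_{i,0}=0.$$
An *instance* consists of arbitrary unknown real numbers $\mu_0$ and $\theta_{i,\ell}$. We call $\theta_{i,\ell}$ an *effect* and $\theta(x)$ the *gain* of $x$. With $g_i=\max_{0\le\ell\le k}\theta_{i,\ell}$, the largest gain is $\sum_i g_i$.

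An algorithm chooses solutions to simulate, adaptively and possibly at random. It stops after an almost surely finite number $N$ of samples and selects a solution $\pi$. The selection is *correct* if
$$\theta(\pi)>0,\qquad\text{or}\qquad \pi=\pi_0\ \text{ and }\ \textstyle\sum_i g_i<\delta .$$
The algorithm is *valid* if it is correct with probability at least $1-\alpha$ on every instance. These are exactly properties (1)–(3) of [14, Theorem 1], with every $x\ne\pi_0$ a candidate.

Let $n^*$ be the optimal *budget*, that is, the least $n$ such that some valid algorithm never takes more than $n$ samples. Let $\bar n\le n^*$ be the infimum, over valid algorithms, of the worst-case $\mathbb E[N]$.

Throughout, $\alpha\in(0,1/4)$ is fixed and $0<\delta\le\sigma$. We write
$$M=(d\sigma/\delta)^2,\qquad a=\sqrt{\ln d},\qquad b=\sqrt{\max\{\ln(d/k),0\}},$$
$$c_*=\max_{u>0}\frac{u}{1+ue^{u+1}}=0.1544\ldots \tag{1}$$
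The maximum in (1) is attained at the root $u_*=0.4776\ldots$ of $u^2e^{u+1}=1$. All $o(1)$ terms are uniform in $\sigma/\delta$.

**THEOREM 1.** *For all $d,k\ge1$, both $n^*$ and $\bar n$ are*
$$\Theta\left(M\left(\frac kd+\frac{\ln^2(k+1)}{\ln(dk+1)}\right)\right),$$
*where the implied constants depend only on $\alpha$.*

**THEOREM 2.** *Let $d\to\infty$.*

*(a) If $k=1$, then $n^*=(2c_*^2+o(1))\,M/\ln d$.*

*(b) If $k\to\infty$ and $k=o(d\ln d)$, then $n^*=(8+o(1))\,M(a-b)^2$.*

We prove lower bounds in Section 3 and upper bounds in Section 4, and combine them in Section 5.1. From here on, we rescale the samples so that
$$\delta=d,\qquad \sigma^2=M\ge d^2 .$$

For fixed $d$ and $M$, both $n^*$ and $\bar n$ are nondecreasing in $k$. Indeed, an algorithm for $k$ alternatives handles fewer by treating the missing values as copies of the default.

## 3. LOWER BOUNDS

We prove two lower bounds. The first measures the cost of locating useful changes when they are known to exist. The second measures the cost of concluding that the standard can be kept.

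**THEOREM 3.** *Fix $\nu,\beta\in(0,1)$ and let $d\to\infty$. Every valid algorithm has an instance on which the following holds, with $o(1)$ terms that do not depend on the algorithm.*

*(a) If $k=1$, then $\Pr\big(N>(1-\nu)\,2c_*^2M/\ln d\big)\ge\frac14-\alpha-o(1)$.*

*(b) If $k\to\infty$ and $k\le d^\beta$, then $\Pr\big(N>(1-\nu)\,8M(a-b)^2\big)\ge1-\alpha-o(1)$.*

**THEOREM 4.** *Suppose that a valid algorithm simulates only solutions with at most $R$ nonzero entries. On the instance $\mu_0=0$, $\theta\equiv0$,*
$$\mathbb E[N]\ge\frac{\kappa Mk}{4R},\qquad\text{where }\kappa=(1-2\alpha)\ln\frac{1-\alpha}{\alpha}.$$

Section 3.1 describes a random instance, which Sections 3.2 and 3.3 use to prove Theorem 3. Section 3.4 proves Theorem 4.

### 3.1 A random instance

Index the $dk$ non-default values by $j=(i,\ell)$. Let the $\xi_j\in\{0,1\}$ be independent with $\Pr(\xi_j=1)=p$. For given $u,v>0$, set $\theta_j=u$ if $\xi_j=1$, and $\theta_j=-v$ otherwise. Independently, let $\mu_0$ be normal with mean $0$ and variance $M$. Put
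$$h=u+v,\qquad \tau=v/h .$$

Fix a valid algorithm and an integer $n$. We observe exactly $n$ samples, cutting the algorithm off if it has not stopped, and adding samples of $\pi_0$ if it stops early. Let $E$ be the event that it stops within $n$ samples and selects a solution of positive gain. By validity,
$$\Pr(N>n)\ge1-\alpha-\Pr\big(\textstyle\sum_i g_i<d\big)-\Pr(E).\tag{2}$$
These probabilities include the choice of the instance, so $\Pr(N>n)$ is at least as large on some fixed instance. It remains to bound $\Pr(E)$.

Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ samples. Let $\mathcal G^j_t$ be generated by $\mathcal F_t$ and all $\xi_{j'}$ with $j'\ne j$. Let $\Lambda_j(t)$ be the log likelihood ratio of the first $t$ samples for $\xi_j=1$ against $\xi_j=0$, with the other $\xi_{j'}$ at their true values and $\mu_0$ integrated out. By Bayes' rule,
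$$\frac{\Pr(\xi_j=1\mid\mathcal G^j_t)}{\Pr(\xi_j=0\mid\mathcal G^j_t)}=\frac p{1-p}\,e^{\Lambda_j(t)},\tag{3}$$
and the same holds at bounded stopping times.

Let $m_j(t)$ count the samples among the first $t$ whose solution uses value $j$, and define
$$V_j(t)=\frac{h^2}{M}\cdot\frac{m_j(t)\,(t+1-m_j(t))}{t+1},\qquad \bar V=\frac{h^2(n+1)}{4M}.$$
Note that $V_j(t)$ is $\mathcal F_{t-1}$-measurable. Since a solution uses only one value of each parameter,
$$V_j(n)\le\bar V,\qquad \sum_{\ell=1}^kV_{(i,\ell)}(n)\le4\bar V.\tag{4}$$
We make $\mu_0$ random so that both bounds in (4) are available.

**LEMMA 1.** *$V_j$ is nondecreasing. Given $\xi_j=1$, for every $s\ge0$ the process $\exp\big(s\Lambda_j(t)-s(s+1)V_j(t)/2\big)$ is a $\mathcal G^j_t$-martingale.*

By Markov's inequality, for every $\mathcal G^j_t$-stopping time $T\le n$ and every $L$,
$$\Pr\big(\Lambda_j(n)-\Lambda_j(T)>L\mid\mathcal G^j_T,\ \xi_j=1\big)\le e^{-sL+s(s+1)\bar V/2}.\tag{5}$$

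The next lemma turns bounds on the single ratios $\Lambda_j$ into a bound for whatever solution the algorithm selects.

**LEMMA 2.** *For a real number $L$, let*
$$\lambda=\frac{pe^L}{1-p},\qquad \omega=\frac{\lambda(1-\tau)}{\tau},\qquad \eta=\Pr\big(\xi_j=1\text{ and }\Lambda_j(n)>L\text{ for some }j\big).$$

*(i) $\Pr(E)\le\lambda/\tau+\eta$.*

*(ii) If $\tau\le3/4$ and $\omega<1$, then $\Pr(E)\le3/4+\eta/(1-\omega)$.*

Both lemmas are proved in the appendix.

### 3.2 Proof of Theorem 3 (on/off part)

Let $n=\lfloor(1-\nu)2c_*^2M/\ln d\rfloor$, which tends to infinity. Fix $y>0$ with $(1-\nu)c_*^2<y^2<c_*^2$, and take
$$u=u_*/y,\qquad v=1/y,\qquad L=hy=1+u_* .$$
Let $p_*=1/(1+u_*e^{u_*+1})$. Since $p_*u=c_*/y>1$, we can fix $p<p_*$ with $pu>1$. By the law of large numbers, $\Pr(\sum_i g_i<d)\to0$.

We have $\tau=1/(1+u_*)<3/4$ and
$$\omega=\lambda u_*<\frac{p_*}{1-p_*}\,e^{1+u_*}u_*=1,$$
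and $\omega$ does not depend on $d$. Applying (5) with $T=0$ and $s=L/\bar V$ to each of the $d$ values gives
$$\eta\le d\exp\left(\frac L2-\frac{L^2}{2\bar V}\right)=d\exp\left(\frac L2-\frac{2My^2}{n+1}\right).$$
This tends to zero because $y^2>(1-\nu)c_*^2$. Lemma 2(ii) gives $\Pr(E)\le3/4+o(1)$, and (2) proves part (a). ∎

### 3.3 Proof of Theorem 3 (many-values part)

A union bound over all values with $\xi_j=1$ would lose a constant factor here. We also need the fact that an algorithm can examine only a few values of each parameter closely.

Note that $\ln k=a^2-b^2$ and $b\ge a\sqrt{1-\beta}$. Let $n=\lfloor(1-\nu)8M(a-b)^2\rfloor$, which tends to infinity. Fix $\varepsilon>0$ so small that
$$\varepsilon<\nu\sqrt{1-\beta}/8\qquad\text{and}\qquad 2(1+2\varepsilon)^2(1-\nu)<2-\nu .$$
Take
$$u=1+\varepsilon,\qquad v=\varepsilon,\qquad p=\frac{\ln k}k,\qquad L=(1-\varepsilon)\ln k .$$
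Each $g_i$ equals $u$ with probability at least $1-1/k$, so $\Pr(\sum_i g_i<d)\to0$ by Markov's inequality. Also $\lambda\to0$, while $\tau$ is fixed. By (2) and Lemma 2(i), it suffices to prove $\eta\to0$.

For large $d$,
$$\bar V\le(2-\nu)(a-b)^2\le 2\ln^2k/a^2.\tag{6}$$
Put $V_0=\varepsilon^2\ln^2k/(8a^2)$, and let $T_j$ be the largest $t\le n$ with $V_j(t)\le V_0$. This is a stopping time, because $V_j(t+1)$ is known at time $t$.

First consider the period up to $T_j$. Lemma 1 with $s=\varepsilon\ln k/V_0$ gives
$$\Pr\big(\Lambda_j(T_j)>\varepsilon\ln k\mid\xi_j=1\big)\le\exp\left(\frac{\varepsilon\ln k}{2}-4a^2\right)\le d^{-3}.$$
Summed over the $dk\le d^2$ values, these events contribute at most $1/d$ to $\eta$.

If instead $\Lambda_j(T_j)\le\varepsilon\ln k$ and $\Lambda_j(n)>L$, then $T_j<n$. So the event
$$D_j=\{T_j<n,\ \Lambda_j(T_j)\le\varepsilon\ln k\}\in\mathcal G^j_{T_j}$$
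occurs, and $\Lambda_j$ rises by more than $(1-2\varepsilon)\ln k$ after $T_j$. By (4) and (6), at most $4d\bar V/V_0\le64d/\varepsilon^2$ values have $T_j<n$. Hence (3) at time $T_j$ gives, for large $k$,
$$\sum_j\Pr(\xi_j=1,\ D_j)\le\frac{64d}{\varepsilon^2}\cdot\frac{pk^\varepsilon}{1-p}\le\frac dk\,k^{2\varepsilon}=e^{b^2+2\varepsilon(a^2-b^2)}.\tag{7}$$

Now apply (5) at $T_j$ with $s=b/(a-b)$. Then $s\ln k=b(a+b)$ and $s(s+1)=ab/(a-b)^2$. By (6), the conditional probability of the required rise is at most
$$\exp\big(-(1-2\varepsilon)\,b(a+b)+(1-\nu/2)\,ab\big).\tag{8}$$
Multiplying (7) and (8), we obtain
$$\eta\le\frac1d+\exp\big(2\varepsilon(a^2+ab)-\nu ab/2\big)\le\frac1d+d^{\,4\varepsilon-\nu\sqrt{1-\beta}/2}\to0 .$$
This proves part (b). ∎

### 3.4 Proof of Theorem 4

Let $\mathbb E_0$ denote expectation on the zero instance, and let $N_x$ be the number of samples of $x$. We use the change-of-measure inequality [9, Lemma 1]. It states that the sum over solutions of the expected number of samples times the per-sample Kullback–Leibler divergence between two instances is at least the binary divergence between the two probabilities of any event determined at stopping.

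The standard is selected with probability at least $1-\alpha$ on the zero instance. It is selected with probability at most $\alpha$ on any instance with $\sum_i g_i\ge d$. For such an instance with $\mu_0=0$, therefore,
$$\sum_x\mathbb E_0[N_x]\,\frac{\theta(x)^2}{2M}\ge\kappa.\tag{9}$$

Choose $\theta$ at random. Independently for each parameter, give one uniformly chosen non-default value the effect $+2$ or $-2$ with equal probability, and set all other effects to zero. With probability at least $1/2$, at least half of the signs are positive, and then (9) holds. If $x$ has at most $R$ nonzero entries, the mean of $\theta(x)^2$ is at most $4R/k$. Averaging the nonnegative left side of (9) over $\theta$ gives $2R\,\mathbb E_0[N]/(Mk)\ge\kappa/2$. ∎

## 4. SINGLE AND BUNDLE PROCEDURES

Our algorithm has two stages. Stage 1 nominates at most two candidates, using procedures that we call **Single** and **Bundle**. Stage 2 compares each nominee with the standard by a threshold rule like that of [14].

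Fix $0<\varepsilon\le\alpha/7$. Below, $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides constants that depend on $\varepsilon$.

**THEOREM 5.** *Fix $\beta\in(0,1)$.*

*(a) If $k=1$ and $d\to\infty$, then $n^*\le(2c_*^2+O(\varepsilon)+o(1))\,M/\ln d$.*

*(b) If $k\le d^\beta$ and $d\to\infty$, then $n^*\le(8+O(\varepsilon)+o(1))\,M\ln^2(2k/\varepsilon)/(a+b)^2$.*

*(c) For all $d$ and $k$, $n^*\le(8+O(\varepsilon))\,M\ln d+O_\varepsilon\big(M(1+k/d)\big)$.*

Section 4.1 gives two subroutines, Sections 4.2 and 4.3 analyze the two procedures, and Section 4.4 proves the theorem. We write $\bar\Phi$ for the standard normal upper tail. Its hazard rate at $t$ is at least $t$, so
$$\bar\Phi(t)/\bar\Phi(t')\ge e^{(t'^2-t^2)/2}\qquad\text{for }0\le t\le t'.\tag{10}$$

### 4.1 Probing and halving

The first subroutine measures one value of every parameter at once. The second runs median elimination on all parameters in parallel. Both use standard ideas [15, 5], and the appendix contains the proofs.

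**LEMMA 3.** *For a solution $x$ and $B>0$, a procedure $\mathrm{Probe}(x,B)$ takes at most $4MB+2d$ samples and returns independent normal variables $Y_1,\dots,Y_d$, where $Y_i$ has mean $\theta_{i,x_i}$ and variance $1/B$.*

**LEMMA 4.** *Given $\zeta>0$ and a set $R_i$ of $r$ values for each parameter $i$, a procedure $\mathrm{Halve}((R_i),\zeta)$ takes $O(r(M/\zeta^2+d))$ samples and returns a solution $x$ such that, for every $i$,*
$$x_i\in R_i\qquad\text{and}\qquad \mathbb E\big[\max_{\ell\in R_i}\theta_{i,\ell}-\theta_{i,x_i}\big]\le\zeta .$$

### 4.2 Changing a single parameter (Single)

**Single** looks for one effect of size about $\gamma_0$ or more, where $1/2\le\gamma_0\le d$. If the available gain consists of small effects, there are many of them, and it suffices to examine few values of each parameter. If it consists of large effects, more values must be examined, but each one is cheap. Figure 1 tries every scale.

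> Let $\gamma_j=\gamma_0\varepsilon^{-j}$, and let $J$ be the least $j\ge0$ with $\gamma_j\ge d$.
>
> For $j=0,\dots,J$:
> 1. Let $r_j=\min\{k,\lceil\varepsilon^{-3}\gamma_jk/d\rceil\}$. Independently for each $i$, draw a uniformly random subset $R_i^j\subseteq\{1,\dots,k\}$ of size $r_j$.
> 2. Let $x^j=\mathrm{Halve}((R^j_i),\varepsilon^2\gamma_j)$.
> 3. Let $Y^j=\mathrm{Probe}(x^j,B_j)$, where $B_j=\dfrac{2(\ln d+j+\varepsilon^{-3})}{(1-3\varepsilon)^2\gamma_j^2}$.
>
> A pair $(i,j)$ *passes* if $Y_i^j\ge(1-2\varepsilon)\gamma_j$. If any pair passes, pick one and nominate the neighbor that sets parameter $i$ to $x_i^j$.

**Figure 1: The Single procedure.**

**LEMMA 5.** *Single takes at most*
$$(8+O(\varepsilon))\frac{M\ln d}{\gamma_0^2}+O_\varepsilon\left(\frac M{\gamma_0^2}+\frac{Mk}d+d\ln(2d)\right)$$
*samples. If $\sum_{i:\,g_i\ge\gamma_0}g_i\ge\varepsilon d$, then with probability at least $1-4\varepsilon$ it nominates a solution of gain at least $\varepsilon\gamma_0$.*

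PROOF. We have $J+1=O(\ln(2d))$ and $\gamma_J\le d/\varepsilon$. By Lemma 3 and geometric summation, step 3 costs at most
$$(8+O(\varepsilon))M\ln d/\gamma_0^2+O_\varepsilon\big(M/\gamma_0^2+d\ln(2d)\big)$$
in total. By Lemma 4, step 2 costs $O_\varepsilon$ of
$$\sum_{j=0}^J\left(1+\frac{\gamma_jk}d\right)\left(\frac M{\gamma_j^2}+d\right)=O_\varepsilon\left(\frac M{\gamma_0^2}+d\ln(2d)+\frac{Mk}{d}+kd\right).$$
Since $kd\le Mk/d$, the sample bound follows.

For each $i$ with $g_i\ge\gamma_0$, fix a value of effect $g_i$, and let $j(i)$ be the largest $j\le J$ with $\gamma_j\le g_i$. If $j(i)=J$, then $R_i^{j(i)}$ surely contains this value. Otherwise $\gamma_{j(i)}>\varepsilon g_i$, so the set contains the value with probability at least $\min\{1,\varepsilon^{-2}g_i/d\}$. By independence, the probability that this fails for all such $i$ is at most $e^{-1/\varepsilon}\le\varepsilon$.

Condition on the sets, fix an $i$ whose set contains its value, and let $j=j(i)$. By Lemma 4 and Markov's inequality, $x_i^j$ has effect at least $(1-\varepsilon)\gamma_j$ except with probability $\varepsilon$. In that case, $(i,j)$ fails to pass with probability at most $e^{-B_j\varepsilon^2\gamma_j^2/2}\le e^{-1/\varepsilon}\le\varepsilon$.

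Finally, the probability that some pair passes although its effect is below $\varepsilon\gamma_j$ is at most
$$\sum_{j\ge0}d\,e^{-B_j(1-3\varepsilon)^2\gamma_j^2/2}=\sum_{j\ge0}e^{-j-\varepsilon^{-3}}\le\varepsilon .$$
Outside these four events, there is a nominee and its gain is at least $\varepsilon\gamma_0$. ∎

### 4.3 Changing many parameters (Bundle)

**Bundle** measures one random alternative of each parameter and makes all changes whose estimates are unusually high. For $k=1$, the measurements are far too coarse to certify the sign of an effect of size about $1$. However, selecting high estimates reweights an effect $\theta$ by roughly $e^{y\theta}$, where $y=z\sqrt B$ in the notation of Figure 2. This can make the sum of the selected effects positive.

> Draw $x_1,\dots,x_d$ independently and uniformly from $\{1,\dots,k\}$.
>
> Let $Y=\mathrm{Probe}(x,B)$.
>
> Nominate the solution that sets parameter $i$ to $x_i$ if $\sqrt B\,Y_i\ge z$, and to $0$ otherwise.

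**Figure 2: The Bundle procedure.**

We use one of two settings. For $k=1$, we can take
$$z=\sqrt{2(1-\varepsilon)\ln d},\qquad \sqrt B=\frac{c_*}{(1-\varepsilon)^3z}.\tag{11}$$
For any $k\le d^\beta$, we can take
$$w=\sqrt{2(1-\varepsilon)\ln(d/k)},\qquad z=\sqrt{w^2+2\ln(2k/\varepsilon)},\qquad \sqrt B=\frac{z-w}{1-2\varepsilon}.\tag{12}$$

**LEMMA 6.** *Let $\Gamma=\ln^2d$, and suppose that $\sum_{i:\,g_i<\Gamma}g_i\ge(1-\varepsilon)d$. In either setting, the nominee of Bundle has gain at least $\Gamma$ with probability $1-o(1)$ as $d\to\infty$, uniformly over such instances.*

PROOF. Let $y=z\sqrt B$. Under (11), $y\ge c_*$. Under (12), $y\ge z(z-w)\ge(z^2-w^2)/2\ge1$. Define the independent variables
$$U_i=\theta_{i,x_i}\,\mathbf 1\{\sqrt B\,Y_i\ge z\}\,\mathbf 1\{\theta_{i,x_i}<\Gamma\}.$$
The gain of the nominee is at least $\sum_iU_i$.

A probed value of effect $\theta$ is included with probability $\bar\Phi(z-\sqrt B\,\theta)$. For $\theta\le0$, this is at most $\bar\Phi(z)e^{y\theta}$ by (10). Put $Q=d\,\bar\Phi(z)/(ey)$. Maximizing $|\theta|e^{y\theta}$ and $\theta^2e^{y\theta}$ over $\theta\le0$ bounds the negative parts $U_i^-$:
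$$\sum_i\mathbb E[U_i^-]\le Q,\qquad \sum_i\mathbb E[(U_i^-)^2]\le\frac{4Q}{ey}\le10Q.\tag{13}$$

Let $m=\sum_i\mathbb E[U_i]$. We claim that there is $c=c(\varepsilon,\beta)>0$ such that, for large $d$,
$$m\ge\varepsilon Q\qquad\text{and}\qquad m\ge d^{\,c}.\tag{14}$$
Given (14), the bounds $U_i^+\le\Gamma$ and (13) yield
$$\mathrm{Var}\Big(\sum_iU_i\Big)\le\Gamma(m+Q)+10Q=O_\varepsilon(\Gamma m).$$
Chebyshev's inequality then gives $\sum_iU_i\ge m/2\ge\Gamma$ with probability $1-o(1)$.

*Proof of (14) under (11).* Let $y'=(1-\varepsilon)y=c_*/(1-\varepsilon)^2$. We show that for large $d$ and all real $\theta$,
$$\theta\,\frac{\bar\Phi(z-\sqrt B\,\theta)}{\bar\Phi(z)}\ge\frac1e\left(\frac{\max\{\theta,0\}}{c_*}-\frac1{y'}\right).\tag{15}$$

- If $\theta\le0$, the left side is at least $\theta e^{y\theta}\ge-1/(ey')$.
- If $0<\sqrt B\,\theta\le\varepsilon z$, the left side is at least $\theta e^{y'\theta}$ by (10). By (1), $ue^u\ge(u/c_*-1)/e$ for all $u>0$. Taking $u=y'\theta$ gives (15).
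- If $\sqrt B\,\theta>\varepsilon z$, the ratio in (15) is at least $\bar\Phi((1-\varepsilon)z)/\bar\Phi(z)\ge e^{\varepsilon z^2/2}$, which exceeds $1/(ec_*)$ for large $d$.

Here $g_i=\max\{\theta_{i,1},0\}$, and $U_i=0$ when $g_i\ge\Gamma$. Summing (15) over the other parameters gives
$$m\ge\frac{d\,\bar\Phi(z)}e\left(\frac{1-\varepsilon}{c_*}-\frac{(1-\varepsilon)^2}{c_*}\right)\ge\varepsilon Q .$$
Since $Q=d^{\,\varepsilon-o(1)}$, (14) follows.

*Proof of (14) under (12).* The parameters with $1-2\varepsilon\le g_i<\Gamma$ have $\sum g_i\ge\varepsilon d$. For each of them, a best value is probed with probability at least $1/k$, and is then included with probability at least $\bar\Phi(w)$. Thus
$$\sum_i\mathbb E[U_i^+]\ge P\equiv(\varepsilon d/k)\,\bar\Phi(w).$$
By (10), $Q\le d\,\bar\Phi(z)\le P/2$. Hence $m\ge P/2\ge Q$ by (13). Finally, $P=(d/k)^{\varepsilon-o(1)}$ and $d/k\ge d^{1-\beta}$, which gives (14). ∎

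### 4.4 Proof of Theorem 5

Stage 2 takes $\lceil16M\ln(1/\varepsilon)/(\varepsilon\gamma_0)^2\rceil$ fresh samples from the standard and from each nominee other than $\pi_0$. It selects a nominee whose sample mean exceeds that of the standard by at least $\varepsilon\gamma_0/2$. If there is none, it selects $\pi_0$.

By the normal tail bound, a nominee of gain at most $0$ meets this criterion with probability at most $\varepsilon$. A nominee of gain at least $\varepsilon\gamma_0$ misses it with probability at most $\varepsilon$. There are at most two nominees and $7\varepsilon\le\alpha$, so the algorithm is valid provided that:

$(\ast)$ whenever $\sum_ig_i\ge d$, Stage 1 produces a nominee of gain at least $\varepsilon\gamma_0$ with probability at least $1-4\varepsilon$.

For (c), Stage 1 runs only **Single**, with $\gamma_0=1-\varepsilon$. If $\sum_ig_i\ge d$, the parameters with $g_i\ge\gamma_0$ contribute at least $\varepsilon d$. Lemma 5 gives $(\ast)$. Its sample bound, the cost $O_\varepsilon(M)$ of Stage 2, and $d\ln(2d)=O(M)$ give (c).

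For (a) and (b), Stage 1 runs both **Single**, with $\gamma_0=\Gamma=\ln^2d$, and **Bundle**. If $\sum_ig_i\ge d$, the hypothesis of Lemma 5 or that of Lemma 6 holds. This gives $(\ast)$ for large $d$. The total number of samples is at most
$$4MB+O_\varepsilon\left(\frac M{\ln^3d}+\frac{Mk}d+d\ln d\right)=4MB+o\left(\frac M{\ln d}\right).$$
Under (11), $4MB=2c_*^2M/((1-\varepsilon)^7\ln d)$, which proves (a). Under (12), we have $z-w=2\ln(2k/\varepsilon)/(z+w)$ and $z+w\ge\sqrt{2(1-\varepsilon)}\,(a+b)$. Therefore
$$4MB\le\frac{8M\ln^2(2k/\varepsilon)}{(1-\varepsilon)(1-2\varepsilon)^2(a+b)^2},$$
which proves (b). ∎

## 5. RESULTS

We now combine the bounds, and then compare the outcome with the cost of selecting a nearly best solution.

### 5.1 The bounds match

**Proof of Theorem 1.** Write $\psi=\ln^2(k+1)/\ln(dk+1)$. In this proof, constants may depend on $\alpha$.

For the upper bound on $n^*$, take $\varepsilon=\alpha/7$ and $\beta=1/2$. If $d$ is large and $k\le\sqrt d$, Theorem 5(b) gives $O(M\psi)$. Otherwise, Theorem 5(c) gives $O(M(\ln(2d)+k/d))$. This suffices, because $\ln(2d)=O(k/d)$ for bounded $d$, and $\ln(2d)=O(\psi)$ for $k>\sqrt d$.

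For the lower bound, Theorem 4 with $R=d$ gives $\bar n=\Omega(Mk/d)$. If $d$ is bounded or $k>d^2$, then $\psi\le\ln(k+1)=O(k/d)$, and we are done.

Suppose then that $d$ is large and $k\le d^2$. For $k\le d$ we have $a-b\ge\ln k/(2a)$. So Theorem 3(b) with $\beta=1/2$ provides a constant $k_0$ such that $\bar n=\Omega(M\psi)$ whenever $k_0\le k\le\sqrt d$. Monotonicity in $k$ covers the other two ranges. For $k<k_0$, compare with $k=1$ and use Theorem 3(a). For $\sqrt d<k\le d^2$, compare with $\lfloor\sqrt d\rfloor$ alternatives, which changes $\psi$ by at most a constant factor. ∎

**Proof of Theorem 2.** Part (a) follows from Theorems 3(a) and 5(a) by letting $\nu,\varepsilon\to0$.

For (b), it suffices to consider subsequences on which $\ln k/\ln d$ converges to some $\beta_0\in[0,1]$. If $\beta_0<1$, then $\ln(2k/\varepsilon)/(a+b)\sim a-b$, and Theorems 3(b) and 5(b) match as $\nu,\varepsilon\to0$.

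If $\beta_0=1$, then $(a-b)^2\sim\ln d$. Theorem 5(c) gives the upper bound, since $k/d=o(\ln d)$. For each $\beta<1$, monotonicity and Theorem 3(b) with $\lfloor d^\beta\rfloor$ alternatives give
$$n^*\ge\big(8(1-\sqrt{1-\beta})^2-o(1)\big)M\ln d .$$
Letting $\beta\to1$ completes the proof. ∎

### 5.2 The worst-case saving ranges from 1 to $d$

Call a solution *nearly best* if its gain is at least $\sum_ig_i-\delta$. The lower bound in the next proposition is that of [11], and the upper bound is an application of median elimination [5]. We include a short proof that covers our range of $\alpha$.

**PROPOSITION 1.** *The optimal budget for selecting a nearly best solution with probability at least $1-\alpha$ is $\Theta(Mk)$.*

PROOF. For the upper bound, run Halve on all values with $\zeta=\alpha$. The expected total loss is at most $\alpha d$, and Markov's inequality applies.

For the lower bound, independently for each parameter, let one uniformly chosen value in $\{0,\dots,k\}$ add $8$ to the mean. A nearly best solution uses at least $7/8$ of these values. The expected fraction used by the selection must therefore be at least $\frac34\cdot\frac78=\frac{21}{32}$.

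Fix a parameter, and compare with the instance in which its bonus is removed. With budget $n$, Pinsker's and Jensen's inequalities bound the probability of selecting its special value by
$$\frac1{k+1}+\sqrt{\frac{16n}{M(k+1)}}.$$
This is at most $20/32$ if $n\le M(k+1)/1024$. ∎

By Theorem 1 and Proposition 1, asking only for a better solution saves a factor of
$$\Theta\left(\min\left\{d,\ \frac{k\ln(dk+1)}{\ln^2(k+1)}\right\}\right)$$
in the worst case. Table 1 lists some cases in the original units.

| System | Better solution | Nearly best solution |
|---|---|---|
| $d=1$ | $\Theta(k)$ | $\Theta(k)$ |
| $k=1$ | $\sim 2c_*^2\,d^2/\ln d$ | $\Theta(d^2)$ |
| $k=\lfloor d^\beta\rfloor$, $0<\beta\le1$ | $\sim 8(1-\sqrt{1-\beta})^2\,d^2\ln d$ | $\Theta(d^{2+\beta})$ |
| $k\ge d\ln d$ | $\Theta(dk)$ | $\Theta(d^2k)$ |

**Table 1: Optimal budgets in units of $\sigma^2/\delta^2$. The symbol $\sim$ refers to $d\to\infty$.**

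### 5.3 Guidelines

The results suggest three guidelines for tuning additive systems when worst-case cost matters.

- **Change many parameters in each simulation.** The basic algorithm of [14], run on the $dk$ neighbors with indifference zone $\delta/d$, is valid in our sense. However, Theorem 4 with $R=1$ shows that any valid algorithm confined to these solutions and the standard needs $\Omega(Mk)$ samples. No sampling order, screening rule or fully sequential extension avoids this. With a budget of the same order, an unconfined algorithm finds a nearly best solution.

- **Bundle changes when each parameter has few alternatives.** For $k=1$, and for $k\to\infty$ with $k\le d^\beta$ and $\beta<1$, our algorithm spends almost all of its samples on the one nonadaptive experiment in **Bundle**. No adaptive scheme improves the leading constant.

- **Confirm the move directly.** Stage 2 bounds the probability of selecting a candidate that is no better than the standard, and this bound does not use additivity. If the effects interact, an improvement may be missed, but a harmful move remains unlikely.

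## 6. CONCLUSION

We determined how far the guarantee of Osogami and Itoko can reduce the worst-case simulation effort in an additive system with normal noise of known common variance. The saving over selecting a nearly best solution is a constant factor for unrelated candidates, has order $\ln d$ for on/off options, and reaches order $d$ when parameters have many alternatives. None of the unbounded savings is available to an algorithm that simulates only the standard and its neighbors.

The lower bounds carry over to any model that contains ours, including models with interactions or with unknown and unequal variances. The upper bounds are proved only for our model. Their lower-order terms are not optimized, and we have not evaluated the procedures experimentally. The leading constant remains open for fixed $k\ge2$ and for $k$ of order $d\ln d$ or larger.

## 7. REFERENCES

[1] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59(1):472–481, 2013.

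[2] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3):962–994, 2004.

[3] B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

[4] W. Ehm. Binomial approximation to the Poisson binomial distribution. *Statistics & Probability Letters*, 11(1):7–16, 1991.

[5] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *Proceedings of COLT*, 2002.

[6] A. Gangrade, A. Gopalan, V. Saligrama, and C. Scott. Testing the feasibility of linear programs with bandit feedback. In *Proceedings of ICML*, 2024.

[7] S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 86:91–98, 2014.

[8] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. In *Proceedings of AISTATS*, 2020.

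[9] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

[10] Z. Li and W. C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.

[11] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[12] B. L. Nelson and D. Goldsman. Comparisons with a standard in simulation experiments. *Management Science*, 47(3):449–463, 2001.

[13] Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.

[14] T. Osogami and T. Itoko. Finding probably better system configurations quickly. In *Proceedings of ACM SIGMETRICS/Performance*, 2006.

[15] R. L. Plackett and J. P. Burman. The design of optimum multifactorial experiments. *Biometrika*, 33(4):305–325, 1946.

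## APPENDIX: PROOF OF LEMMAS 1–4

### Proof of Lemma 1

Let $X_t$ be the $t$-th sample and $x^{(t)}$ its solution. Given $\xi$ and $\mathcal F_{t-1}$, the variable $\mu_0$ is normal with variance $M/t$ and mean $\frac1t\sum_{t'<t}(X_{t'}-\theta(x^{(t')}))$. Hence $X_t$ is conditionally normal with variance $M(t+1)/t$ and mean
$$\theta(x^{(t)})+\frac1t\sum_{t'<t}\big(X_{t'}-\theta(x^{(t')})\big).$$

Let $m=m_j(t-1)$ and $I=m_j(t)-m\in\{0,1\}$. For a fixed history, changing $\xi_j$ from $0$ to $1$ shifts this mean by $h(I-m/t)$. Given $\xi_j=1$ and $\mathcal G^j_{t-1}$, the increment of $\Lambda_j$ is therefore normal with mean $W/2$ and variance $W$, where
$$W=\frac{h^2}M\cdot\frac{(It-m)^2}{t(t+1)}=V_j(t)-V_j(t-1).$$
The last equality is checked by substituting $I=0$ and $I=1$. Thus $V_j$ is nondecreasing, and the increment of $\Lambda_j$ has conditional moment generating function $e^{s(s+1)W/2}$. ∎

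### Proof of Lemma 2

We use the following published result.

**PROPOSITION 2.** [7] *If $Z$ is binomial with $r$ trials and success probability greater than $1/r$, then $\Pr(Z\ge\mathbb E[Z])>1/4$.*

Let $S$ be the set of non-default values used by the selected solution, with $S=\emptyset$ if the algorithm has not stopped within $n$ samples. This set is $\mathcal F_n$-measurable. Put $r=|S|$ and $K=\sum_{j\in S}\xi_j$. The total effect of $S$ is $hK-vr$, so $E=\{K>\tau r\}$. Let $G$ be the event, of probability $1-\eta$, that $\Lambda_j(n)\le L$ for all $j$ with $\xi_j=1$.

Put $K_j=\sum_{j'\in S\setminus\{j\}}\xi_{j'}$, which is $\mathcal G^j_n$-measurable. For any nonnegative function $f$,
$$\begin{aligned}
\mathbb E[Kf(r,K)\mathbf 1_G]&\le\sum_j\mathbb E\big[\mathbf 1\{j\in S,\ \Lambda_j(n)\le L\}\,\xi_j\,f(r,K_j+1)\big]\\
&\le\lambda\sum_j\mathbb E\big[\mathbf 1\{j\in S\}\,(1-\xi_j)\,f(r,K_j+1)\big]\\
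&=\lambda\,\mathbb E[(r-K)f(r,K+1)].
\end{aligned}\tag{16}$$
The second inequality conditions the $j$-th term on $\mathcal G^j_n$ and uses (3). Below, we always take $f(0,\cdot)=0$.

For (i), take $f(r,\cdot)=1/r$ for $r\ge1$. Then (16) gives $\tau\Pr(E\cap G)\le\lambda$.

For (ii), we solve Stein's equation. Fix $r\ge1$, and let $q_0,\dots,q_r$ be the binomial probabilities for $r$ trials with success probability $\rho=\lambda/(1+\lambda)$. Since $\omega<1$, we have $\rho<\tau$. Let $m_0=\lfloor\tau r\rfloor+1\le r$ and $\bar q_r=\sum_{l\ge m_0}q_l$. Define
$$F(m)=\sum_{l=m}^{r}q_l\big(\mathbf 1\{l\ge m_0\}-\bar q_r\big)=\begin{cases}\bar q_r\sum_{l<m}q_l,&m\le m_0,\\[2pt](1-\bar q_r)\sum_{l\ge m}q_l,&m\ge m_0.\end{cases}$$
Then $F\ge0$ and $F(0)=F(r+1)=0$. Set $f(r,m)=F(m)/(mq_m)$ for $1\le m\le r$, and $f(r,m)=0$ otherwise. Since $(m+1)q_{m+1}=\lambda(r-m)q_m$,
$$mf(r,m)-\lambda(r-m)f(r,m+1)=\mathbf 1\{m>\tau r\}-\bar q_r\qquad(0\le m\le r).\tag{17}$$

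Next, we claim that $mf(r,m)=F(m)/q_m\le1/(1-\omega)$. For $l\ge m_0$ we have $q_{l+1}/q_l\le\omega$, which proves the claim for $m\ge m_0$. The ratio $q_l/q_{l+1}$ increases with $l$, so $\sum_{l<m}q_l/q_m$ increases with $m$. Hence $F(m)/q_m\le F(m_0)/q_{m_0}$ for $m\le m_0$, and the claim follows.

We also have $\bar q_r\le3/4$. To see this, let $Z$ be binomial with $r$ trials and success probability $1-\tau$. Since $\rho<\tau$, we have $1-\bar q_r\ge\Pr(Z\ge(1-\tau)r)$. If $(1-\tau)r>1$, this exceeds $1/4$ by Proposition 2. Otherwise it equals $\Pr(Z\ge1)\ge1-\tau\ge1/4$.

Now put $m=K$ in (17), take expectations on $\{r\ge1\}$, and apply (16). This gives
$$\Pr(E)\le\frac34+\mathbb E\big[Kf(r,K)\mathbf 1_{G^c}\big]\le\frac34+\frac{\eta}{1-\omega}.\qquad∎$$

### Proof of Lemma 3

Let $D$ be the power of two with $d<D\le2d$. From Sylvester's Hadamard matrix of order $D$, take $d$ columns $(H_{ti})_{t\le D}$ other than the all-ones column. They have entries $\pm1$, sum to zero, and are mutually orthogonal.

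Row $t$ defines the solution that sets parameter $i$ to $x_i$ if $H_{ti}=1$, and to $0$ otherwise. Its mean is
$$\mu_0+\tfrac12\theta(x)+\tfrac12\sum_iH_{ti}\theta_{i,x_i}.$$
Simulate each row $\lceil4MB/D\rceil$ times, and let $\bar X_t$ be its sample mean. This takes at most $4MB+2d$ samples.

By orthogonality, the variables $\frac2D\sum_tH_{ti}\bar X_t$ are independent and normal, with means $\theta_{i,x_i}$ and a known common variance of at most $1/B$. Adding independent artificial normal noise makes the variance exactly $1/B$. ∎

### Proof of Lemma 4

At the start of round $s=0,1,\dots$, each parameter has $r_s=\lceil r/2^s\rceil$ remaining values. If $r_s=1$, return them. Otherwise, use $r_s$ calls to Probe with $B=B_s=(3/2)^s(14/\zeta)^2$ to estimate every remaining value of every parameter. For each parameter, keep the $\lceil r_s/2\rceil$ values with the highest estimates.

In each executed round $r_s\le2r/2^s$, so the total cost is at most
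$$\sum_{s\ge0}2r\,2^{-s}(4MB_s+2d)=O\big(r(M/\zeta^2+d)\big).$$

Fix a parameter and one of its best remaining values, and suppose that the largest remaining effect drops by more than $t$ in round $s$. Then either this value was underestimated by at least $t/2$, or at least half of the values were overestimated by at least $t/2$. By Markov's inequality, this has probability at most $3\bar\Phi(t\sqrt{B_s}/2)$.

Integrating over $t>0$ bounds the expected drop by $6/\sqrt{2\pi B_s}$. The expected total drop is thus at most
$$\frac{6\zeta}{14\sqrt{2\pi}}\sum_{s\ge0}(2/3)^{s/2}<\zeta .\qquad∎$$
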